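\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\mx}{x^{\mathfrak m}}
\newcommand{\cp}{^{\mathrm{cp}}}
\newcommand{\gap}{\overline{\mu}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\SLC}{SLC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Simplex is not worse than interior point methods\\ after a random binary expansion}
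\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allamigeon, Dadush, Loho, Natura and V\'egh showed that the iteration complexity of path-following interior point methods (IPMs) is determined, up to polynomial factors, by the \emph{straight line complexity} of the linear program. They bounded this quantity by the length of shadow vertex simplex paths. We prove a converse.

Write each of the $n$ variables in binary, with fractional digits and a random unit. This reformulation does not depend on the data. We show that the classical shadow vertex method on the reformulated program follows the central path, and that apart from periodic repetitions it makes $O(n^{1.5}\log(n)\,S)$ pivots in expectation. Here $S$ is the sum of the straight line complexities of the variables. Each run of repetitions can be skipped by one ratio test that leaves the basis unchanged. The resulting pivoting algorithm matches the iteration count of every straight-step path-following IPM up to a factor $O(n^{2.5}\log n)$, for all self-concordant barriers and neighborhoods with polynomially bounded parameters. In the other direction, the non-repeating part of the pivot sequence bounds the straight line complexity.

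The proof rests on an exact formula: at each parameter value, the simplex iterate is a weighted central path point with independent random weights, and its basis is distributed by volume sampling.
\end{abstract}

\section{Introduction}

This paper gives a simplex method whose number of pivots is within a polynomial factor of the number of iterations of the best path-following interior point method, on every instance. We work with the primal-dual pair
\begin{equation}\label{LP}\tag{LP}
\min\{\pr cx : Ax=b,\ x\ge 0\},\qquad \max\{\pr by : A^\top y+s=c,\ s\ge 0\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$ and $1\le m<n$. Let $\cP$ and $\cD$ be the sets of feasible $x$ and feasible $s$. We assume that their strictly positive parts $\cP_{++}$ and $\cD_{++}$ are nonempty, and we write $v^\star$ for the optimum value.

\paragraph{The central path and straight line complexity}
The central path point $(x\cp(\mu),s\cp(\mu))$ is the pair in $\cP_{++}\times\cD_{++}$ with $x_is_i=\mu$ for all $i$. Write $\gap(x,s)=\pr xs/n$. Path-following methods reduce $\gap$ by straight steps inside a neighborhood of the central path, such as the wide neighborhood
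\[
\cN^{-\infty}(\theta)=\{(x,s)\in\cP_{++}\times\cD_{++} : x_is_i\ge(1-\theta)\gap(x,s)\text{ for all }i\}.
\]
Allamigeon, Dadush, Loho, Natura and V\'egh \cite{ADLNV} determined how many steps this takes. Their \emph{max central path} is
\[
\mx_i(g)=\max\{x_i : x\in\cP,\ \pr cx\le v^\star+g\}.
\]
The \emph{straight line complexity} $\SLC_{\theta,i}(g_1,g_0)$ is the least number of pieces of a continuous piecewise linear function that lies between $(1-\theta)\mx_i$ and $\mx_i$ on $[g_1,g_0]$. Given $\theta\in[0,1)$ and $\mu_0>\mu_1\ge0$, we abbreviate
\[
S=\sum_{i=1}^n\SLC_{\theta,i}(n\mu_1,n\mu_0)\ \ge n .
\]
Their IPM reduces $\gap$ from $\mu_0$ to $\mu_1$ in $O(\sqrt n\log(\frac n{1-\theta})S)$ iterations \cite[Theorem 1.4]{ADLNV}. For a suitable $\theta$, every straight-step path-following method needs at least $S/n$ iterations. The quantity $S$ is polynomial in the encoding length. For some classes it is polynomial in $n$ alone \cite{DKNOV}, but in general it can be exponential in $n$ \cite{ABGJ,AGV}.

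\paragraph{Comparing the two methods}
Each $\mx_i$ is traced by a shadow vertex simplex path, so $S$ is at most the total length of $n$ such paths. In this sense, interior point methods are not worse than simplex. The reverse comparison fails on $\cP$ itself, because shadow paths can be exponentially long for data of polynomial size \cite{Murty}. No pivot rule on $\cP$ is known to be even weakly polynomial.

We ask whether the reverse comparison holds after a reformulation. The question is of interest when the reformulation is \emph{oblivious}, that is, chosen without looking at $(A,b,c)$. A reformulation that depends on the data could simply encode the answer.

\subsection{Contributions}

\paragraph{The binary expansion}
Let $\alpha_i,\beta_i\in[1,2)$, $i\in[n]$, be independent random numbers whose binary logarithms are uniform. The \emph{binary expansion} of \eqref{LP} is the equivalent program
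\begin{equation}\label{BE}\tag{BE}
\min\Big\{\pr cx : Ax=b,\quad x_i=\sum_{k\in\Z}\alpha_i2^k\,y_{ik}\ \ (i\in[n]),\quad 0\le y_{ik}\le1\Big\}.
\end{equation}
We run the shadow vertex method \cite{GS} on \eqref{BE}. The auxiliary objective is the weighted digit sum $\sum_i\beta_i\big(\sum_{k\ge0}y_{ik}+\sum_{k<0}(y_{ik}-1)\big)$. For fixed $x$ it is maximized by filling the low digits first. Its value is then $\Phi(x)=\sum_i\phi_i(x_i)$, where $\phi_i$ is the piecewise linear interpolation of $\beta_i\log_2(x_i/\alpha_i)$ at the \emph{breakpoints} $\alpha_i2^{\Z}$. The \emph{shadow path} thus consists of the minimizers of
\[
\pr cx-\mu\,\Phi(x)
\]
as $\mu$ decreases. On a compact range of positive $\mu$ only finitely many digits change. Fixing the other digits gives a polytope, on which the shadow path is an ordinary monotone simplex path.

The digits need not be stored. A vertex of the path is described by a \emph{state} $\lambda=(I,p)$, where $I\subseteq[n]$ is a basis of $A$ and $p_i\in\alpha_i2^\Z$. The vertex satisfies $x_j=p_j$ for $j\notin I$ and $x_i\in[p_i,2p_i]$ for $i\in I$. A pivot exchanges at most one column of $I$. It takes $O(mn)$ operations on the usual tableau of $A$.

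\paragraph{Straight line complexity and the pivot sequence}
Put $\nu_t=2^{-t}\mu_0$. \emph{Octave $t$} is the range $[\nu_{t+1},\nu_t]$, and its \emph{word} is the sequence of states that the shadow path visits in this range. For $N\subseteq[n]$, the \emph{shift} $\lambda^N$ is the state obtained from $\lambda$ by halving $p_i$ for all $i\in N$. Suppose octave $t$ has the word $(\lambda_0,\dots,\lambda_r)$. We call octave $t+1$ a \emph{repetition} if its word is $(\lambda_0^N,\dots,\lambda_r^N)$ for some $N$. All other octaves, including octave $0$, are \emph{fresh}. A repetition visits the same bases in the same order as the octave before it.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\theta\in[0,1)$ and $\mu_0>\mu_1\ge0$. Among the octaves $t\ge 0$ with $\nu_t>\mu_1$, the expected number of fresh ones is $O(\log(\frac n{1-\theta})S)$. The expected total length of their words is
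\[
O\Big(n^{1.5}\log\Big(\frac n{1-\theta}\Big)S\Big).
\]
The latter also bounds the expected number of distinct bases of $A$ on the shadow path for $\mu\in(\mu_1,\mu_0]$.
\end{theorem}

For example, minimum cost generalized flow programs have $S\le\poly(n)$ with $1-\theta\ge1/\poly(n)$ \cite{DKNOV}. On these programs the shadow path visits $\poly(n)$ distinct bases in expectation, for arbitrary real data.

The next statement gives the opposite inequality. Up to polynomial factors, straight line complexity is therefore the length of the run-length encoding of a simplex pivot sequence.

\begin{proposition}\label{prop:converse}
Almost surely, the polygonal curve through the primal-dual simplex iterates at $\nu_0,\nu_1,\dots,\nu_t$ lies in $\cN^{-\infty}(7/8)$. Its number of segments is at most the number of fresh octaves among $0,\dots,t-1$.
\end{proposition}

\paragraph{A pivoting algorithm that matches any path-following method}
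The length of a run of repetitions can be found by one ratio test. Skipping the run changes $p$, but not the basis or the tableau. We call the resulting algorithm \textsc{Binary-Simplex}.

\begin{theorem}\label{thm:alg}
Let $\theta\in[0,1)$ and $\mu_0>\mu_1\ge0$. Suppose we are given $(x^0,s^0)\in\cP_{++}\times\cD_{++}$ with $\mu_0/2\le x^0_is^0_i\le2\mu_0$ for all $i$. Then \textsc{Binary-Simplex} finds $(x,s)\in\cP\times\cD$ with $\gap(x,s)\le\mu_1$ using
\[
O\Big(n^{1.5}\log\Big(\frac n{1-\theta}\Big)S\Big)
\]
pivots in expectation, and $O(mn)$ times as many arithmetic operations. If $\mu_1=0$, the output is a strictly complementary optimal pair.
\end{theorem}

The pivot bound is $n$ times the iteration bound of \cite{ADLNV}, so each iteration of their method is replaced by $n$ pivots. Their starting points satisfy our hypothesis with $\mu_0=\gap(x^0,s^0)$. As in their paper, a self-dual embedding removes the hypothesis, and $S$ then refers to the embedded program.

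\begin{corollary}\label{cor:any}
Let $f$ be a self-concordant barrier for $\cP$ with parameter $\vartheta$, and let $x^f(g)$ be the point of its central path with objective value $v^\star+g$. Suppose an IPM moves from $g=n\mu_0$ to $g=n\mu_1$ by $T$ straight steps inside $\{x\in\cP: x\ge(1-\theta)\,x^f(\pr cx-v^\star)\}$. Then, in the setting of Theorem~\ref{thm:alg}, \textsc{Binary-Simplex} makes $O(n^{2.5}\log(\frac{n\vartheta}{1-\theta})\,T)$ pivots in expectation.
\end{corollary}

\paragraph{The law of the simplex iterate}
For $w\in\R^n_{++}$, let $z(w)$ be the unique pair $(x,s)\in\cP_{++}\times\cD_{++}$ with $x_is_i=w_i$ for all $i$. \emph{Volume sampling} at $z=(x,s)$ is the distribution $\pi_z$ on bases with
\[
\pi_z(I)\ \propto\ \det(A_I)^2\prod_{i\in I}x_i/s_i .
\]

\begin{theorem}\label{thm:law}
Fix $\mu>0$. The primal-dual simplex iterate at $\mu$ is $z=z(w)$ with $w_i=\mu\beta_i2^{u_i}$, where $u$ is uniform on $[0,1]^n$ and independent of $\beta$. Given $(\beta,u)$, its basis has distribution $\pi_z$. Every octave contains at most $2n^{1.5}$ pivots in expectation.
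\end{theorem}

Thus, even without skipping, the shadow vertex method reduces the duality gap by a factor $1/\eps$ in $O(n^{1.5}\log(2/\eps))$ expected pivots. For rational data of encoding length $L$ and $\mu_0\le2^{O(L)}$, \textsc{Binary-Simplex} finds an exact optimum in $O(n^{1.5}L+n^{2.5}\log n)$ expected pivots (Section~\ref{sec:remaining}).

All these results concern the edges of \eqref{BE}. They do not give a polynomial pivot rule on $\cP$, or a bound on the diameter of $\cP$.

\subsection{Techniques}

\paragraph{Counting pivots exactly}
At a minimizer, each pair $(x_i,s_i/\mu)$ lies on a random staircase that approximates a hyperbola. Fix a basis. The position $u_i$ of each pair along its step determines a weighted central path point, and this point in turn determines the breakpoints. The Jacobian of the map from positions to breakpoints is exactly the volume sampling probability of the basis. The probabilities of the exponentially many bases can therefore be summed without a union bound. The area formula then expresses the pivot rate through reduced costs, whose second moments are bounded by the Cauchy--Binet formula.

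\paragraph{From straight segments to periodic words}
As shown in \cite{ADLNV}, on a straight part of the central path the variables in some set $N$ are roughly proportional to $\mu$, and the others are roughly constant. We show that, outside $O(S)$ short windows, halving $x_N$ maps the primal affine space almost into itself. The same holds on the dual side for the complement of $N$. Halving maps the set of breakpoints exactly into itself. So if all ratio tests in an octave are decided with some margin, the next octave repeats it. The counting formula shows that small margins are rare.

\subsection{Related Work}

The shadow vertex method is polynomial on average \cite{Borgwardt} and after Gaussian perturbation of the data \cite{ST,BH}. Bach, Black, Huiberts and Kafer \cite{BBHK} analyze it under random bound perturbations, with bounds that depend on the scaling of the instance and on solver tolerances. In the worst case, no choice of auxiliary objective gives short paths on the original polytope \cite{BX}.

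The closest earlier algorithm is that of Kelner and Spielman \cite{KS}. It runs the shadow vertex method with random right-hand sides on a sequence of adaptively rescaled polyhedra, and it is weakly polynomial. Randomizing the bounds instead of the matrix is their idea. We use one oblivious program and obtain a bound that is finite for real data. Kaibel and Kukharenko \cite{KK} construct data-dependent extensions of small diameter. Splitting variables to model a piecewise linear objective is classical; see \cite{Fourer}.

Dadush, Kober and Koh \cite{DKK} bound circuit diameters in terms of straight line complexity, and give a circuit augmentation algorithm with a bound of the same kind. Their steps may use arbitrary circuits, whereas ours are those of a fixed classical pivot rule. A strongly polynomial algorithm for general linear programming was given by OpenAI in 2026; see \cite{LTF} for an account and a faster version. It is not a simplex method.

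Section~\ref{sec:split} builds on the polarization and singular value analysis of \cite{ADLNV}, which has its roots in \cite{VY}. Our counting formula is of Kac--Rice type \cite{AW}. Lemma~\ref{lem:vs} is a standard volume sampling estimate; compare \cite{DW}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:path} describes the shadow path. Section~\ref{sec:law} proves Theorem~\ref{thm:law} and the margin estimates. Section~\ref{sec:split} contains the deterministic splitting argument. Theorem~\ref{thm:main} is proved in Section~\ref{sec:repeat}. Section~\ref{sec:alg} presents the algorithm and the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Model of Computation}

We write $\log$ for $\log_2$. Products, quotients, powers, absolute values and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For $N\subseteq[n]$, the matrix $E_N$ is the diagonal projection onto the coordinates in $N$. We often use
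\begin{equation}\label{eq:log}
|\delta|\le|\log(1+\delta)|\le2|\delta|\qquad\text{for }|\delta|\le 1/2 .
\end{equation}

Let $W=\ker A$. For a basis $I$ we write $J=[n]\setminus I$, and $H=A_I^{-1}A$ for the tableau, with rows indexed by $I$. The \emph{reduction} $\bar v$ of $v\in\R^n$ is given by
\[
\bar v_j=v_j-\sum_{i\in I}H_{ij}v_i .
\]
It vanishes on $I$ and depends only on $v$ modulo $W^\perp$. In particular $\bar s=\bar c$ for all $s\in c+W^\perp$.

We use the real RAM model. We assume that the algorithm can draw the numbers $\alpha_i,\beta_i$ and can round a positive number down to a power of two. Rounding is used only at initialization and once per skip. If it is not available, repeated squaring finds the power $2^k$ in $O(\log(2+|k|))$ operations, and the number of pivots is unchanged.

\subsection{Preliminaries on the Central Path}

If $Ax=Ax'=b$ and $s,s'\in c+W^\perp$, then $\pr{x-x'}{s-s'}=0$, that is,
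\begin{equation}\label{eq:gap}
\pr x{s'}+\pr{x'}s=\pr xs+\pr{x'}{s'} .
\end{equation}
The weighted central path point $z(w)=(x,s)$ exists and is unique \cite{Megiddo}. By the implicit function theorem it is smooth in $w$ and $c$. Put $D=\diag(\sqrt{x/s})$. Differentiating $xs=w$ gives $D^{-1}dx+D\,ds=dw/\sqrt w$. The two terms on the left lie in $\ker(AD)$ and in its orthogonal complement. Hence
\begin{equation}\label{eq:deriv}
\frac{\partial\log x}{\partial\log w}=\diag(w)^{-1/2}\,\Pi\,\diag(w)^{1/2},
\end{equation}
where $\Pi$ is the orthogonal projection onto $\ker(AD)$.

We use three results of \cite{ADLNV}.

\begin{lemma}[{\cite[Lemma 1.2, Lemma 4.5 and Section 10]{ADLNV}}]\label{lem:source}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For all $\mu>0$ we have $\mx(n\mu)/(2n)\le x\cp(\mu)\le\mx(n\mu)$.
\item For each $i$ there is a continuous function $\psi_i$ on $[n\mu_1,n\mu_0]$ with $\frac{1-\theta}2\mx_i\le\psi_i\le\mx_i$. It has at most $2\SLC_{\theta,i}(n\mu_1,n\mu_0)$ pieces, and on each piece $\psi_i(g)$ is constant or proportional to $g$.
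\item Under the hypothesis of Corollary~\ref{cor:any}, $\SLC_{\theta',i}(n\mu_1,n\mu_0)\le T$ for all $i$, where $1-\theta'=(1-\theta)/(4\vartheta+2)$.
\end{enumerate}
\end{lemma}

\subsection{Volume Sampling}

\begin{lemma}\label{lem:vs}
Let $z=(x,s)>0$ satisfy $xs\in[\mu,4\mu]^n$, and let $I\sim\pi_z$. For all $v\in\R^n$ and $j\in[n]$,
\[
\E\,(\bar v_j/s_j)^2\le4\|v/s\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\hat A=AD$, and let $M$ be $\hat A$ with the row $(Dv)^\top$ appended. By Cauchy--Binet, $\pi_z(I)=\det(\hat A_I)^2/\det(\hat A\hat A^\top)$. For $j\notin I$, the Schur complement formula gives $|\det M_{I\cup\{j\}}|=|\det\hat A_I|\,D_{jj}|\bar v_j|$. A second application of Cauchy--Binet yields
\[
\E\,(D_{jj}\bar v_j)^2\le\frac{\det(MM^\top)}{\det(\hat A\hat A^\top)}\le\|Dv\|^2 .
\]
The claim follows because $D_{ii}^2=x_is_i/s_i^2$ lies between $\mu/s_i^2$ and $4\mu/s_i^2$.
\end{proof}

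\section{The Shadow Path of the Binary Expansion}\label{sec:path}

If $p_i$ is a breakpoint, then $\phi_i$ has slope $\sigma_i=\beta_i/p_i$ on $[p_i,2p_i]$. Its superdifferential at $p_i$ is $[\sigma_i,2\sigma_i]$.

\begin{definition}
Let $\lambda=(I,p)$ be a state and put $\sigma=\beta/p$. The \emph{basic pair} of $\lambda$ at $\mu$ is the solution $(x,s)$ of
\[
Ax=b,\quad x_J=p_J,\qquad s\in c+W^\perp,\quad s_I=\mu\sigma_I .
\]
We call $x$ the \emph{vertex} of $\lambda$. If $(x,s)>0$, the \emph{positions} $u\in\R^n$ are
\[
u_i=\log\frac{x_i}{p_i}\quad(i\in I),\qquad u_j=\log\frac{s_j}{\mu\sigma_j}\quad(j\in J).
\]
The state is \emph{feasible} if $p_I\le x_I\le2p_I$. It is \emph{optimal} at $\mu$ if $u\in[0,1]^n$, and \emph{strictly optimal} if $u\in(0,1)^n$. The \emph{simplex iterate} at $\mu$ is the basic pair of the optimal state.
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:basic}
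xs=\mu\beta2^u,\qquad \frac{s_j}\mu=\frac{\bar c_j}\mu+\sum_{i\in I}H_{ij}\sigma_i\quad(j\in J).
\end{equation}
So optimal states have $xs\in[\mu,4\mu]^n$, and each $2^{u_j}$ is an affine function of $1/\mu$.

Positions depend on $c$ and $\mu$ only through $c/\mu$. For the initialization we need a slightly more general setting. A \emph{segment of objectives} is a family $c(\tau)=c^0+\tau c^1$, with $\tau$ in a compact interval, such that every $c(\tau)+W^\perp$ contains a positive vector. For a segment we always take $\mu=1$. The shadow path is the case $c^0=0$, $c^1=c$, $\tau=1/\mu$, with $s$ rescaled by $1/\mu$.

\begin{lemma}\label{lem:generic}
Fix a segment of objectives. The following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item Every feasible state has $p_I<x_I<2p_I$. It is optimal at $\tau$ if and only if its vertex minimizes $\pr{c(\tau)}x-\Phi(x)$ over $\cP_{++}$.
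\item For all but finitely many $\tau$ there is exactly one optimal state, and it is strictly optimal.
\item At each exceptional $\tau$ there are exactly two optimal states. One is optimal just before $\tau$, and the other just after. Each has exactly one index $j$ with $e:=u_j\in\{0,1\}$, and this index satisfies $j\in J$ and $\bar c^1_j\ne0$. For either state $\lambda$, the set of minimizers is the edge
\[
G(\lambda,j,e)=\{x: Ax=b,\ \ x_l=p_l\ (l\in J\setminus\{j\}),\ \ p_I\le x_I\le2p_I,\ \ 2^{-e}p_j\le x_j\le2^{1-e}p_j\}.
\]
\end{enumerate}
Moreover, any fixed $\tau$ is almost surely not exceptional.
\end{lemma}
\begin{proof}
There are countably many states, indexed by $I$ and the exponents of $p/\alpha$, so we may treat each one separately. For $i\in I$, the value $x_i$ depends only on $\alpha_J$. Hence it is almost surely not in $\alpha_i2^\Z$. In particular, a feasible state is determined by its vertex.

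The $\sigma_i$ are independent and have densities, and $s_J$ depends only on $\tau$ and $\sigma_I$. So the event $s_j\in\{\sigma_j,2\sigma_j\}$ has probability zero for fixed $\tau$. If $\bar c^1_j=0$, it does not depend on $\tau$. If $\bar c^1_j\neq0$, it holds for two values of $\tau$ that depend only on $\sigma_I$ and $\sigma_j$. At these values, almost surely no other $l\in J$ has $s_l\in\{\sigma_l,2\sigma_l\}$.

Take a positive $s'\in c(\tau)+W^\perp$. On $\cP_{++}$, the function in (i) equals $\sum_i(s'_ix_i-\phi_i(x_i))$ up to a constant. It is convex and has compact sublevel sets. It therefore attains its minimum at a vertex of the subdivision of $\cP_{++}$ by the breakpoints, that is, at the vertex of a feasible state. A point $x$ is a minimizer if and only if some $s\in c(\tau)+W^\perp$ is a supergradient of $\Phi$ at $x$. At the vertex of a feasible state this forces $s_I=\sigma_I$, which proves (i).

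Given such an $s$, the minimizers are exactly the points of $\cP_{++}$ at which $s$ is a supergradient. This set is a single point if the state is strictly optimal. Otherwise it is $G(\lambda,j,e)$. The latter is a segment of positive length, and its two ends are its only points that are vertices of states. Since $\bar c^1_j\ne0$, each of these two states is strictly optimal on one side of $\tau$. By uniqueness, the two sides differ.

Finally, all optimal basic pairs are weighted central path points with weights in $[1,4]^n$. They lie in a compact subset of $\R^{2n}_{++}$, so only finitely many states occur.
\end{proof}

We assume these properties from now on, and we assume that no $\nu_t$ is exceptional. A \emph{pivot} is the passage from the earlier state $\lambda$ to the later state at an exceptional value. We say that it \emph{leaves $\lambda$ through $(j,e)$}. On the shadow path, either $e=0$, $\bar c_j<0$ and $x_j$ increases, or $e=1$, $\bar c_j>0$ and $x_j$ decreases. In both cases $\pr cx$ strictly decreases. The move ends when $x_j$ or a basic variable reaches a breakpoint.

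In the later state, the variables in $J\setminus\{j\}$ keep their values. One variable of $I\cup\{j\}$ is nonbasic at an end of its interval in $G(\lambda,j,e)$, and the others are basic with the same intervals. These relations are preserved when both states are shifted. This gives the following observation.

\begin{lemma}\label{lem:succ}
Suppose a pivot leaves $\lambda$ through $(j,e)$ and leads to $\lambda'$. Let $\tilde\lambda$ and $\tilde\lambda'$ be obtained from $\lambda$ and $\lambda'$ by the same sequence of shifts. If a pivot leaves $\tilde\lambda$ through $(j,e)$ and $\tilde\lambda'$ is feasible, then this pivot leads to $\tilde\lambda'$.
\end{lemma}
\begin{proof}
The vertex of $\tilde\lambda'$ lies in $G(\tilde\lambda,j,e)$, and $\tilde\lambda'\ne\tilde\lambda$. Apply Lemma~\ref{lem:generic}(i) and (iii).
\end{proof}

\section{The Law of the Simplex Iterate}\label{sec:law}

\subsection{The Counting Formula}

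Fix a segment of objectives, and let $z_\tau(w)$ be the weighted central path point for $c(\tau)$. Let $\E_\tau$ denote expectation in the following experiment. Draw $\beta$, draw an independent uniform $u\in[0,1]^n$, set $(x,s)=z_\tau(\beta2^u)$, and draw $I\sim\pi_{(x,s)}$. Let $\E_\tau^{j,e}$ refer to the same experiment with $u_j$ fixed to $e$.

An \emph{incidence} is a triple $(\tau,\lambda,j)$ such that $\lambda$ is optimal at $\tau$, $j\in J$, and $u_j\in\{0,1\}$. By Lemma~\ref{lem:generic}, there are exactly two incidences per pivot.

\begin{proposition}\label{prop:count}
For fixed $\tau$, the variables $(\beta,u,x,s,I)$ of the optimal state are distributed as under $\E_\tau$. Moreover, for every measurable function $f(\tau,\beta,u,I,j)\ge0$,
\begin{equation}\label{eq:count}
\E\sum_{\textup{incidences}}f=\frac1{\ln2}\sum_{j=1}^n\sum_{e\in\{0,1\}}\int\E_\tau^{j,e}\Big[f\cdot\frac{|\bar c^1_j|}{s_j}\Big]\,d\tau .
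\end{equation}
\end{proposition}
\begin{proof}
Condition on $\beta$ and fix a basis $I$. Write $\xi=\log p$. The admissible values of $\xi$ form the lattice $\Z^n$ translated by the uniform vector $\log\alpha\in[0,1)^n$. So the expectation of a sum over $p$ is a Lebesgue integral over $\xi\in\R^n$. Define the smooth map
\[
\Xi(\tau,u)=\log x-E_Iu,\qquad\text{where }(x,s)=z_\tau(\beta2^u).
\]
If $(I,2^\xi)$ has a positive basic pair with positions $u$ at $\tau$, then this pair is $z_\tau(\beta2^u)$ by \eqref{eq:basic}, and so $\xi=\Xi(\tau,u)$. Conversely, if $\xi=\Xi(\tau,u)$, then $z_\tau(\beta2^u)$ satisfies $x_J=p_J$ and $s_I=\beta_I/p_I$. It is then the basic pair of $(I,2^\xi)$, and its positions are $u$.

We compute the Jacobian of $\Xi$ in $u$. By \eqref{eq:deriv}, $\partial_u\Xi$ is similar to $\Pi-E_I$. Let the columns of $Q\in\R^{n\times m}$ be an orthonormal basis of the row space of $AD$, and let $Q_I$ and $Q_J$ be its row blocks. Then $\Pi-E_I=E_J-QQ^\top$, and
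\begin{align*}
\det(E_J-QQ^\top)&=\lim_{\delta\to0}\det(E_J+\delta E_I-QQ^\top)\\
&=\lim_{\delta\to0}\delta^m\det\big(\Id-Q_J^\top Q_J-\delta^{-1}Q_I^\top Q_I\big)=(-1)^m\det(Q_I)^2 .
\end{align*}
Hence $|\det\partial_u\Xi|=\det(Q_I)^2=\pi_{(x,s)}(I)$. The substitution $\xi=\Xi(\tau,u)$, $u\in[0,1]^n$, now proves the first claim.

For the second claim, fix $j\in J$ and $e$. The incidences of $(I,2^\xi)$ with $u_j=e$ are the preimages of $\xi$ under the map $(\tau,u_{-j})\mapsto\Xi(\tau,u)$, where $u_j=e$ and $u_{-j}\in[0,1]^{n-1}$. By the area formula, the integral over $\xi$ of the sum of $f$ over these preimages equals the integral of $f$ times the absolute Jacobian determinant.

Let $U(\tau,\xi)$ be the position vector of $(I,2^\xi)$ at $\tau$. Differentiating $U(\tau,\Xi(\tau,u))=u$ in $u$ and in $\tau$ gives $\partial_\tau\Xi=-\partial_u\Xi\,\partial_\tau U$. So replacing column $j$ of $\partial_u\Xi$ by $\partial_\tau\Xi$ multiplies the determinant by $-\partial_\tau U_j=-\bar c^1_j/(s_j\ln2)$. Now sum over $I$, $j$ and $e$, noting that $\bar c^1_j=0$ for $j\in I$, and average over $\beta$.
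\end{proof}

\begin{corollary}\label{cor:rate}
The expected number of pivots along a segment of objectives is at most
\[
\frac{2n}{\ln2}\int\sup_{(x,s)}\ \min_{v\in c^1+W^\perp}\|v/s\|\ d\tau,
\]
where the supremum is over $(x,s)=z_\tau(w)$ with $w\in[1,4]^n$.
\end{corollary}
\begin{proof}
Take $f=1/2$ in \eqref{eq:count}. For $v\in c^1+W^\perp$ we have $\bar v=\bar c^1$. So, given $(x,s)$, Lemma~\ref{lem:vs} bounds the expectation of $|\bar c^1_j|/s_j$ by $2\|v/s\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Apply Proposition~\ref{prop:count} to $c(\tau)=\tau c$. In Corollary~\ref{cor:rate} we may take $v=s/\tau$, for which $\|v/s\|=\sqrt n/\tau$. The integral of $1/\tau$ over an octave is $\ln 2$.
\end{proof}

\subsection{Robust Octaves}

We return to the shadow path. Let $R_t$ be the number of pivots in octave $t$.

\begin{definition}\label{def:robust}
Let $\eta\in(0,1/2]$, and let $\lambda$ be optimal at $\mu$. We say that $\lambda$ is \emph{$\eta$-robust at $\mu$} if
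\begin{enumerate}[label=(R\arabic*)]
\item $u_l\in[\eta,1-\eta]$ for all $l$, and
\item $|H_{il}|\,s_i/s_l\le1/\eta$ for all $i\in I$ and $l\in J$.
\end{enumerate}
A pivot that leaves $\lambda$ through $(j,e)$ at $\mu$ is \emph{$\eta$-robust} if (R1) holds for $l\ne j$, (R2) holds, and $|\bar c_j|/s_j\ge\eta$. An octave is \emph{$\eta$-robust} if all its pivots are $\eta$-robust and the optimal states at its two ends are $\eta$-robust there.
\end{definition}

\begin{lemma}\label{lem:window}
Suppose an $\eta$-robust pivot leaves $\lambda$ through $(j,e)$ at $\mu$. Put $\rho=\eta^2/(4n)$ and $\mu^\pm=\mu/(1\pm\rho)$. At both $\mu^-$ and $\mu^+$, the basic pair of $\lambda$ is positive and satisfies
\[
u_l\in[\eta/2,1-\eta/2]\quad(l\ne j),\qquad \eta^3/(4n)\le|u_j-e|\le\eta/2,
\]
and
\begin{equation}\label{eq:tab}
|H_{il}|\max\{x_l/x_i,\ s_i/s_l\}\le4/\eta\qquad(i\in I,\ l\in J).
\end{equation}
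We have $u_j\in(0,1)$ at $\mu^-$ and $u_j\notin[0,1]$ at $\mu^+$. The bound \eqref{eq:tab} also holds for every $\eta$-robust state.
\end{lemma}
\begin{proof}
Let $(x,s)$ be the basic pair at $\mu$. Passing to $\mu^\pm$ does not change $x$ or $s_I/\mu$. For $l\in J$, by \eqref{eq:basic}, it multiplies $s_l/\mu$ by $1\pm\rho\bar c_l/s_l$. Since $\bar c=\bar s$, (R2) gives $|\bar c_l|/s_l\le1+m/\eta\le n/\eta$. So all relative changes are at most $\eta/4$, and the one for $l=j$ is at least $\rho\eta$. The bounds on the positions follow from \eqref{eq:log}. The position $u_j$ moves into $[0,1]$ at $\mu^-$ because $\lambda$ is the earlier state of the pivot.

At $\mu$ we have $x_l/x_i\le4s_i/s_l$, since $xs\in[\mu,4\mu]^n$. Passing to $\mu^\pm$ changes $s_i/s_l$ by a factor less than $2$. This proves \eqref{eq:tab}.
\end{proof}

\begin{lemma}\label{lem:robust}
For every octave $t$ the following hold.
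\begin{enumerate}[label=(\roman*)]
\item The octave fails to be $\eta$-robust with probability at most $15n^2\sqrt\eta$.
\item For every event $\mathcal E$ we have $\E[R_t\mathbf 1_{\mathcal E}]\le25n^2\Pr[\mathcal E]^{1/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:vs} to the $i$th unit vector. It shows that $\mathbf 1[i\in I,\,l\in J]\,(H_{il}s_i/s_l)^2$ has expectation at most $4$, under $\E_\tau$ and under $\E_\tau^{j,e}$. By Markov's inequality, (R2) fails with probability at most $4m(n-m)\eta^2\le n^2\eta^2$. Indeed, summing the bound of that lemma over the pairs $(i,l)$ can be done exactly: with $\hat A=AD$,
\[
\pi_{(x,s)}(I)\Big(H_{il}\frac{s_i}{s_l}\Big)^2\le4\,\frac{\det(\hat A_{I-i+l})^2}{\det(\hat A\hat A^\top)}
\]
by Cramer's rule, and each basis arises as $I-i+l$ from at most $m(n-m)$ triples $(I,i,l)$. Condition (R1) fails with probability at most $2n\eta$, where under $\E_\tau^{j,e}$ we omit the index $j$. So (R1) or (R2) fails with probability at most $\min\{1,2n\eta+n^2\eta^2\}\le3n\eta$.

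Now use \eqref{eq:count} with $f$ the indicator that the conditions for a robust pivot are violated. In terms of the unscaled dual vector $s$, the measure $d\tau/\ln 2$ becomes $d\log\mu$, which has mass $1$ on the octave. The weight is $|\bar c_j|/s_j=|\bar s_j|/s_j$, and it has second moment at most $4n$ by Lemma~\ref{lem:vs}. Incidences of weight below $\eta$ contribute at most $\eta$ for each $(j,e)$. By Cauchy--Schwarz, the expected number of pivots that are not $\eta$-robust is at most
\[
2n\big(\sqrt{4n}\,\sqrt{3n\eta}+\eta\big)\le9n^2\sqrt\eta .
\]
Adding $3n\eta$ for each end of the octave proves (i).

By Lemma~\ref{lem:window}, no pivot occurs in $(\mu,\mu^-]$ before an $\eta$-robust pivot at $\mu$. So an octave contains at most $1+(\ln2)/\rho\le4n/\eta^2$ pivots that are $\eta$-robust. Therefore
\[
\E[R_t\mathbf 1_{\mathcal E}]\le4n\Pr[\mathcal E]/\eta^2+9n^2\sqrt\eta .
\]
Part (ii) is trivial if $\Pr[\mathcal E]=0$. Otherwise take $\eta=\Pr[\mathcal E]^{2/5}/2$.
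\end{proof}

\section{Splitting along the Central Path}\label{sec:split}

This section is deterministic. For a subspace $V\subseteq\R^q$ and $N\subseteq[q]$, define
\[
\delta(V,N)=\max\{\dist(E_Nv,V): v\in V,\ \|v\|\le1\}.
\]
This quantity vanishes exactly when $V$ is a direct product along $N$ and its complement.

\begin{lemma}\label{lem:flow}
Let $1\le t_1\le\infty$, and let $N_t\subseteq[q]$ for integers $0\le t<t_1$, with $\Delta=\sum_t|N_t\triangle N_{t+1}|$ finite. Let $V_0\subseteq\R^q$ be a subspace, and obtain $V_{t+1}$ from $V_t$ by doubling the coordinates in $N_t$. There is a set $C$ of at most $6q+7\Delta+2$ integers such that
\[
\delta(V_t,N_t)\le2^{1-\dist(t,C)}\qquad(0\le t<t_1).
\]
\end{lemma}
\begin{proof}
Given $(V,N)$, choose an orthonormal basis $(v_k)$ of $V$ that diagonalizes the quadratic form $\|E_Nv\|^2$. Let $\kappa_k\in[0,1]$ be the eigenvalues. The projection of $E_Nv_k$ onto $V$ is $\kappa_kv_k$. For $v=\sum_ka_kv_k$ this gives $\dist(E_Nv,V)^2=\sum_ka_k^2(\kappa_k-\kappa_k^2)$, so
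\[
\delta(V,N)^2=\max_k\kappa_k(1-\kappa_k).
\]
After doubling the coordinates in $N$, the vectors $v_k$ remain orthogonal and still diagonalize the form. The eigenvalues become $4\kappa_k/(1+3\kappa_k)$. Equivalently, the odds $o_k=\kappa_k/(1-\kappa_k)\in[0,\infty]$ are multiplied by $4$.

Let $\Psi(V,N)=\sum_k\kappa_k\in[0,q]$. This is the sum of the diagonal entries, indexed by $N$, of the orthogonal projection onto $V$. Hence replacing $N$ by $N'$ changes $\Psi$ by at most $|N\triangle N'|$. Doubling increases each $\kappa_k$ by
\[
\frac{3\kappa_k(1-\kappa_k)}{1+3\kappa_k}\ge\frac34\kappa_k(1-\kappa_k).
\]
If $o_k\in[1/2,2]$, then $\kappa_k(1-\kappa_k)\ge2/9$, and this increase is at least $1/6$. So there are at most $6(q+\Delta)$ indices $t$ for which $(V_t,N_t)$ has some $o_k\in[1/2,2]$.

Let $C$ consist of these indices, the indices with $N_t\ne N_{t+1}$, the index $0$, and $t_1-1$ if $t_1$ is finite. Let $r=\dist(t,C)$. The claim is trivial for $r=0$. For $r\ge1$ and $|l|\le r-1$, we have $N_{t+l}=N_t$, and the odds at time $t+l$ are $4^lo_k\notin[1/2,2]$. The intervals $4^{-l}[1/2,2]$ cover $[2\cdot4^{-r},4^r/2]$. Therefore $\kappa_k(1-\kappa_k)\le\min\{o_k,1/o_k\}\le2\cdot4^{-r}$ for all $k$.
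\end{proof}

\begin{definition}
Let $N\subseteq[n]$ and $B=[n]\setminus N$. A pair $(x,s)\in\cP_{++}\times\cD_{++}$ is \emph{$(N,\eps)$-split} if there are $f,g\in\R^n$ with
\[
|f|\le\eps x,\qquad |g|\le\eps s,\qquad E_Nx-f\in W,\qquad E_Bs-g\in W^\perp .
\]
\end{definition}

From now on, $t_1$ is the last index with $\nu_{t_1}>\mu_1$, and $t_1=\infty$ if $\mu_1=0$. Put $\Gamma=48n^2/(1-\theta)$.

\begin{lemma}\label{lem:split}
There are sets $N_t\subseteq[n]$ and a set $C$ of $O(S)$ integers with the following property. For $0\le t<t_1$, every $(x,s)\in\cP_{++}\times\cD_{++}$ with $xs\in[\nu_t/4,5\nu_t]^n$ is $(N_t,\eps_t)$-split, where
\[
\eps_t=8\sqrt n\,\Gamma^2\,2^{-\dist(t,C)} .
\]
\end{lemma}
\begin{proof}
We may assume $t_1\ge1$. With $\psi_i$ from Lemma~\ref{lem:source}(ii), define for $0\le t\le t_1$
\[
d_i(t)=2^{\lfloor\log\psi_i(n\nu_t)\rfloor},\qquad d'_i(t)=\nu_t/d_i(t).
\]
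As a function of real $t$, $\log\psi_i(n\nu_t)$ is piecewise linear with slopes $0$ and $-1$. So $d_i(t+1)$ is $d_i(t)$ or $d_i(t)/2$. Let $N_t$ be the set of coordinates that are halved, and let $B_t$ be its complement. Then $d'$ is halved exactly on $B_t$. If $i\in N_t\triangle N_{t+1}$, the slope changes somewhere in $(t,t+2)$. Each change of slope lies in at most two such intervals, so $\sum_t|N_t\triangle N_{t+1}|\le4S$.

Consider the subspaces of $\R^{n+1}$
\[
V_t=\{(x/d(t),\omega): Ax=\omega b\},\qquad V'_t=\{(s/d'(t),\omega): s-\omega c\in W^\perp\}.
\]
Apply Lemma~\ref{lem:flow} to $(V_t,N_t)$ and to $(V'_t,B_t)$, and let $C$ be the union of the two resulting sets. Since $S\ge n$, we have $|C|=O(S)$.

Let $(x,s)$ be as in the statement. Comparing it with the central path point at $\nu_t$ by \eqref{eq:gap} gives
\[
\sum_i\Big(\frac{x_i}{x\cp_i(\nu_t)}+\frac{s_i}{s\cp_i(\nu_t)}\Big)\le6n .
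\]
The two ratios for the same $i$ have product at least $1/4$, so all ratios lie in $[1/(24n),6n]$. Lemma~\ref{lem:source}(i) and (ii) give $d(t)/(2n)\le x\cp(\nu_t)\le4d(t)/(1-\theta)$. Hence all coordinates of $x/d(t)$ and $s/d'(t)$ lie in $[1/\Gamma,\Gamma]$.

The vector $(x/d(t),1)\in V_t$ has norm at most $2\sqrt n\,\Gamma$. Let $\delta=2^{1-\dist(t,C)}$. Since $\delta(V_t,N_t)\le\delta$, there is $(h,h_0)$ with
\[
A(E_{N_t}x-h)=-h_0b,\qquad \|(h/d(t),h_0)\|\le2\sqrt n\,\Gamma\delta .
\]
Put $f=h-h_0x$. Then $E_{N_t}x-f\in W$ and $|f|\le2\sqrt n\,\Gamma\delta(\Gamma+1)x\le\eps_tx$. The same argument for $(s/d'(t),1)\in V'_t$, using $s-c\in W^\perp$, gives $g$.
\end{proof}

\section{Repetition of the Pivot Sequence}\label{sec:repeat}

We first show that, at a split pair, shifting the state has nearly the same effect as halving $\mu$.

\begin{lemma}\label{lem:transfer}
Let $\eta\in(0,1/2]$ and $\eps\le\eta^4/(64n^2)$. Suppose the basic pair $(x,s)$ of $\lambda$ at $\mu$ is positive, is $(N,\eps)$-split, and satisfies \eqref{eq:tab}. Then the basic pair of $\lambda^N$ at $\mu/2$ is positive. Each of its positions differs from that of $\lambda$ at $\mu$ by at most $\eta^3/(8n)$.
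\end{lemma}
\begin{proof}
Put $x'=x-E_Nx/2$ and $s'=s-E_Bs/2$. Passing from $(\lambda,\mu)$ to $(\lambda^N,\mu/2)$ halves $p$ on $N$ and halves $\mu\sigma$ on $B$. So the position formulas for $\lambda^N$ at $\mu/2$, evaluated at $(x',s')$, give the positions of $\lambda$ at $\mu$.

Let $(x'',s'')$ be the basic pair of $\lambda^N$ at $\mu/2$. Then $x''_J=x'_J$ and $s''_I=s'_I$. Moreover, $A(x''-x')=Af/2$ and $s''-s'\in g/2+W^\perp$. It follows that
\[
x''_I-x'_I=Hf/2,\qquad s''_J-s'_J=\bar g_J/2 .
\]
By \eqref{eq:tab}, $|(Hf)_i|\le(4n\eps/\eta)\,x_i$ and $|\bar g_j|\le(4n\eps/\eta)\,s_j$. Since $x'\ge x/2$ and $s'\ge s/2$, the relative errors are at most $4n\eps/\eta\le\eta^3/(16n)$. Now apply \eqref{eq:log}.
\end{proof}

\begin{lemma}\label{lem:repeat}
Let $0\le t<t_1$. If octave $t$ is $\eta$-robust and $\eps_t\le\eta^4/(64n^2)$, then octave $t+1$ is a repetition.
\end{lemma}
\begin{proof}
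Let $(\lambda_0,\dots,\lambda_r)$ be the word of octave $t$, and put $N=N_t$. We apply Lemma~\ref{lem:transfer} to $\lambda_0$ at $\nu_t$, to $\lambda_r$ at $\nu_{t+1}$, and to the earlier state of each pivot at its two values $\mu^\pm$. By Lemma~\ref{lem:window}, all these basic pairs satisfy \eqref{eq:tab} and have positions in $[-1/4,5/4]$. Also $\rho\le1/32$. By \eqref{eq:basic} they have $xs\in[\nu_t/4,5\nu_t]^n$, so they are $(N,\eps_t)$-split by Lemma~\ref{lem:split}.

At the two ends we find that $\lambda_0^N$ is strictly optimal at $\nu_{t+1}$ and $\lambda_r^N$ is strictly optimal at $\nu_{t+2}$.

Now consider the pivot that leaves $\lambda_k$ through $(j,e)$. At both $\mu^-/2$ and $\mu^+/2$, the state $\lambda_k^N$ has $u_l\in(0,1)$ for all $l\ne j$. Its position $u_j$ lies in $(0,1)$ at $\mu^-/2$ and beyond $e$ at $\mu^+/2$, because the error $\eta^3/(8n)$ is smaller than the margin $\eta^3/(4n)$. Each $2^{u_l}$ is affine in $1/\mu$. So $\lambda_k^N$ is on the shadow path, and a pivot leaves it through $(j,e)$.

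In particular, all of $\lambda_0^N,\dots,\lambda_r^N$ are feasible. By Lemma~\ref{lem:succ}, the pivot that leaves $\lambda_k^N$ leads to $\lambda_{k+1}^N$. Hence the word of octave $t+1$ is $(\lambda_0^N,\dots,\lambda_r^N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0\le t<t_1$ and $r=\dist(t,C)$, and let $\mathcal F_{t+1}$ be the event that octave $t+1$ is fresh. Put $\eta=(64n^2\eps_t)^{1/4}$. If $\eta\le1/2$, then Lemmas~\ref{lem:repeat} and \ref{lem:robust}(i) give
\[
\Pr[\mathcal F_{t+1}]\le15n^2\sqrt\eta\le\Gamma^{O(1)}2^{-r/8}.
\]
For $\eta>1/2$ this bound is trivial. By Theorem~\ref{thm:law} and Lemma~\ref{lem:robust}(ii),
\[
\E[R_{t+1}\mathbf 1_{\mathcal F_{t+1}}]\le\min\big\{2n^{1.5},\ \Gamma^{O(1)}2^{-r/40}\big\}.
\]
Each value of $r$ occurs for at most $2|C|=O(S)$ indices $t$. Cut the sums over $r$ at a sufficiently large multiple of $\log\Gamma$, beyond which the geometric tails are $O(1)$. This gives
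\[
\sum_t\Pr[\mathcal F_{t+1}]=O(S\log\Gamma),\qquad \sum_t\E[R_{t+1}\mathbf 1_{\mathcal F_{t+1}}]=O(n^{1.5}S\log\Gamma).
\]
Octave $0$ adds one fresh octave and at most $2n^{1.5}$ expected pivots. The word of octave $t$ has length $R_t+1$, and a repetition contains no new basis. The theorem follows.
\end{proof}

\section{The Binary Simplex Algorithm}\label{sec:alg}

\subsection{Skipping Repetitions}\label{sec:skip}

Let $(\lambda_0,\dots,\lambda_r)$ be the word of octave $t$. The next word starts with $\lambda_r$. So it can be a repetition only if $\lambda_r=\lambda_0^N$ for some $N$, and this $N$ is unique. For the same reason, all octaves in a run of consecutive repetitions use the same $N$.

\begin{lemma}\label{lem:skip}
Suppose $\lambda_r=\lambda_0^N$. Let $K\in\{0,1,\dots,\infty\}$ be the number of consecutive repetitions that follow octave $t$. Given the tableaux of the word, $2^{-K}$ can be computed in $O(mn(r+1))$ operations. There is an affine function $\zeta\mapsto(x(\zeta),s(\zeta))$ whose value at $\zeta=2^{-l}$ is the simplex iterate at $\nu_{t+l}$, for all integers $0\le l\le K+1$. If $K=\infty$, then $(x(0),s(0))$ is a strictly complementary optimal pair.
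\end{lemma}
\begin{proof}
For each state $(I,p)$ of the word, put
\[
p(\zeta)=E_Bp+\zeta E_Np,\qquad \sigma(\zeta)=\zeta E_B\sigma+E_N\sigma .
\]
Let $\zeta=2^{-l}$, and consider the $l$-fold shift of the state at the parameter $\mu=\zeta/\tau$. Its basic pair has $x_J=p_J(\zeta)$ and $\tau s_I=\sigma_I(\zeta)$. It is strictly optimal if and only if
\begin{align}
p_I(\zeta)&<A_I^{-1}b-\sum_{j\in J}H_{\cdot j}\,p_j(\zeta)<2p_I(\zeta),\label{eq:P}\\
\sigma_j(\zeta)&<\tau\bar c_j+\sum_{i\in I}H_{ij}\sigma_i(\zeta)<2\sigma_j(\zeta)\qquad(j\in J).\label{eq:D}
\end{align}
These inequalities are affine in $(\zeta,\tau)$. Suppose the $k$th pivot of the word leaves $\lambda_{k-1}$ through $(j_k,e_k)$. For this state and $j=j_k$, set the middle term of \eqref{eq:D} equal to $2^{e_k}\sigma_j(\zeta)$. Since $\bar c_j\ne0$, this defines an affine function $\tau_k(\zeta)$. Now consider the following system of $O(n(r+1))$ strict affine inequalities in $\zeta$:
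\begin{itemize}
\item \eqref{eq:P} for all states of the word;
\item \eqref{eq:D} for $\lambda_0$ at $\tau=1/\nu_t$ and for $\lambda_r$ at $\tau=1/\nu_{t+1}$;
\item for each $k$, \eqref{eq:D} for $\lambda_{k-1}$ and all $j\ne j_k$ at $\tau=\tau_k(\zeta)$;
\item $1/\nu_t<\tau_1(\zeta)<\dots<\tau_r(\zeta)<1/\nu_{t+1}$.
\end{itemize}
The system holds at $\zeta=2^{-l}$ if and only if the word of octave $t+l$ is the $l$-fold shift of $(\lambda_0,\dots,\lambda_r)$. Necessity follows from Lemma~\ref{lem:generic}, since two consecutive states determine $(j_k,e_k)$ in a shift-invariant way. Sufficiency follows from Lemma~\ref{lem:succ}, since shifting does not change the sign of $\bar c_{j_k}$.

The solutions of the system form an open interval that contains $1$. A ratio test finds its infimum $\zeta_*$. If $\zeta_*\le0$, then $K=\infty$. Otherwise $2^{-K}$ is the smallest power of two that exceeds $\zeta_*$.

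Let $(x(\zeta),s(\zeta))$ be the pair above for $\lambda_0$ and $\tau=1/\nu_t$. It is affine in $\zeta$ and equals the simplex iterate at the stated values. If $K=\infty$, then letting $l\to\infty$ gives $p(0)\le x(0)\le2p(0)$ and $\nu_t\sigma(0)\le s(0)\le2\nu_t\sigma(0)$. So $x(0)\in\cP$ has support $B$, and $s(0)\in\cD$ has support $N$.
\end{proof}

\subsection{Initialization}

\begin{lemma}\label{lem:init}
Let $(x^0,s^0)$ be as in Theorem~\ref{thm:alg}. After $O(m\log(2m))$ preliminary pivots, one can test in $O(mn)$ operations an event $\mathcal G$, depending on $(\alpha,\beta)$, with $\Pr[\mathcal G]\ge1/2$. Conditioned on $\mathcal G$, the optimal state at $\mu_0$ can be found with $O(n^2\log n)$ expected primal and dual pivots.
\end{lemma}
\begin{proof}
Rescale $c$ and $s^0$ so that $\mu_0=1$. We first find a basis $I$ with $|H_{ij}|x_j^0/x_i^0\le2$ for all $i\in I$ and $j\in J$; compare \cite{Knuth}. Run Gaussian elimination on $A\diag(x^0)$, pivoting on a largest entry of each row in turn. This gives a row-equivalent matrix with entries in $[-1,1]$ and a basis of determinant $\pm1$. While some tableau entry exceeds $2$ in absolute value, pivot on it. Each such pivot more than doubles the absolute determinant, which is at most $m^{m/2}$ by Hadamard's inequality.

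For positive vectors $\tilde x,\tilde s$, let $\mathrm{LP}(\tilde x,\tilde s)$ be the program with right-hand side $A\tilde x$ and objective $\tilde s$, taken at $\mu=1$. Put
\[
x^k=(x^0_I,\,2^{-k}x^0_J),\qquad s^k=(s^0_I,\,2^ks^0_J).
\]
Our goal is the optimal state of $\mathrm{LP}(x^0,s^0)$. Let $k_0$ be the least integer with $2^{k_0}>128n^2$. Choose the state $(I,p)$ with $x_I^0\in[p_I,2p_I)$ and $s^{k_0}_J\in[\sigma_J,2\sigma_J)$. Then $p_J\le8x_J^{k_0}$, and both $\sigma_I$ and $s^0_I$ are at most $4/x_I^0$. The basic pair of this state in $\mathrm{LP}(x^{k_0},s^{k_0})$ therefore satisfies
\begin{align*}
|x_i-x_i^0|&=\Big|\sum_{j\in J}H_{ij}(p_j-x_j^{k_0})\Big|\le16n\,2^{-k_0}x_i^0&&(i\in I),\\
|s_j-s_j^{k_0}|&=\Big|\sum_{i\in I}H_{ij}(\sigma_i-s_i^0)\Big|\le8n/x^0_j\le16n\,2^{-k_0}s_j^{k_0}&&(j\in J).
\end{align*}
The $n$ numbers $\log(x_i^0/p_i)$ and $\log(s_j^{k_0}/\sigma_j)$ are uniform on $[0,1)$. Let $\mathcal G$ be the event that they all lie in $[\frac1{4n},1-\frac1{4n}]$. Then $\Pr[\mathcal G]\ge1/2$, and on $\mathcal G$ the state is strictly optimal by \eqref{eq:log}.

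For $k=k_0,\dots,1$, first move $\tilde s$ linearly from $s^k$ to $s^{k-1}$, and then move $\tilde x$ linearly from $x^k$ to $x^{k-1}$. Follow the optimal state by pivoting. Throughout, $\tilde x_i\tilde s_i\le2$. In a move of the objective, parametrized by $\tau\in[0,1]$, the direction $c^1=s^{k-1}-s^k$ satisfies $|c^1|\le\tilde s$. For a feasible pair with $xs\in[1,4]^n$, \eqref{eq:gap} gives
\[
\|c^1/s\|\le\pr x{\tilde s}\le\pr xs+\pr{\tilde x}{\tilde s}\le6n .
\]
By Corollary~\ref{cor:rate}, the move takes $O(n^2)$ expected pivots.

At $\mu=1$, the definitions of Section~\ref{sec:path} are symmetric under exchanging $(x,p,I,W)$ with $(s,\sigma,J,W^\perp)$. This exchange replaces $\alpha_i2^\Z$ by $(\beta_i/\alpha_i)2^\Z$, which has the same distribution given $\beta$. So each move of the right-hand side takes $O(n^2)$ expected dual pivots. There are $2k_0=O(\log n)$ moves, and conditioning on $\mathcal G$ at most doubles the expectation.
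\end{proof}

\subsection{Description and Analysis of the Algorithm}\label{sec:remaining}

\noindent\textbf{Algorithm} \textsc{Binary-Simplex}.
\begin{enumerate}
\item Draw $(\alpha,\beta)$ until $\mathcal G$ holds. Compute the optimal state at $\nu:=\mu_0$ by Lemma~\ref{lem:init}.
\item If $4\nu\le\mu_1$, return the current basic pair.
\item Pivot along the shadow path from $\nu$ to $\nu/2$, recording the word $(\lambda_0,\dots,\lambda_r)$. Replace $\nu$ by $\nu/2$.
\item If $\lambda_r=\lambda_0^N$ for some $N$, compute $2^{-K}$ by Lemma~\ref{lem:skip}. If $K=\infty$, return $(x(0),s(0))$. If $K$ is finite, multiply $p_N$ and $\nu$ by $2^{-K}$.
\item Go to Step 2.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The output is correct by \eqref{eq:basic} and Lemma~\ref{lem:skip}. Step 3 is executed only on fresh octaves, and at most two of these have $\nu_t\le\mu_1$. An octave with $r$ pivots costs $O(mn(r+1))$ operations, including Step 4. Theorems~\ref{thm:main} and \ref{thm:law} bound the expected sum of $r+1$ over these octaves, and conditioning on $\mathcal G$ at most doubles it. Step 1 is within the bound because $S\ge n$. If $\mu_1=0$, then almost surely only finitely many octaves are fresh, so the algorithm stops in Step 4.
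\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Apply Theorem~\ref{thm:alg} with the parameter $\theta'$ of Lemma~\ref{lem:source}(iii), for which $S\le nT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Consider the segment between the iterates at $\nu_k$ and $\nu_{k+1}$. The function $\sqrt{x_is_i}$ is concave on it, so $x_is_i\ge\nu_{k+1}$ by \eqref{eq:basic}. The function $\gap$ is affine on it by \eqref{eq:gap}, so $\gap\le4\nu_k=8\nu_{k+1}$. Thus the segment lies in $\cN^{-\infty}(7/8)$. By Lemma~\ref{lem:skip}, a fresh octave and the repetitions that follow it together give one straight segment.
\end{proof}

Finally, suppose that the data are rational of encoding length $L$, and that $\mu_0\le2^{O(L)}$ and $\mu_1=0$. Every point where $\mx_i$ changes slope is the optimality gap of a vertex of $\cP$, and every positive such gap is at least $2^{-O(L)}$. So for some $t=O(L)$, all $\mx_i$ are affine on $[0,n\nu_t]$. Apply Theorem~\ref{thm:law} to the first $t$ octaves, and Theorem~\ref{thm:main} with $\theta=0$ and $S=n$ to the rest. Together with Lemma~\ref{lem:init}, this gives the bound $O(n^{1.5}L+n^{2.5}\log n)$ stated in the introduction.

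\end{document}
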